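# A short proof of the conditional saddlepoint approximation without the Berry–Esseen inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niu, Ray Choudhury, and Katsevich (2025) showed that the Lugannani–Rice formula has vanishing relative error for averages of conditionally independent variables, with no smoothness or lattice assumption. Their proof, like those of the closest related results, rests on a Berry–Esseen-type bound. We give a short proof of the full theorem in which the only limit theorem used is the ordinary central limit theorem, without a rate. The main step swaps one summand with an independent copy. This shows that the expectation left after exponential tilting, suitably normalized, is asymptotically the mean of the positive part of the standardized sum. The rest of the proof is Taylor's theorem and a single conditioning step.

**Keywords:** central limit theorem, exchangeable pairs, Lugannani–Rice formula, resampling, saddlepoint approximation.

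## 1 Introduction

### 1.1 Relative error in resampling-based testing

Many resampling p-values are tail probabilities of an average whose summands are independent given the data. The saddlepoint approximation (SPA; Daniels, 1954; Lugannani and Rice, 1980) evaluates such probabilities without simulation. Since the p-values of interest are small, a useful guarantee must control the relative error. Theorem 1 of Niu, Ray Choudhury, and Katsevich (2025) does so for sub-exponential or bounded summands and any cutoff tending to zero in probability.

The difficulty is that the cutoff may decay arbitrarily slowly. After exponential tilting, the tail probability depends on the law of the standardized sum in a window that can be barely wider than $n^{-1/2}$. Convergence in distribution alone gives no information on this scale.

### 1.2 Existing approaches

The classical method tilts the summands (Cramér, 1938) and applies a quantitative normal approximation to the tilted sum. Following Robinson (1982), Niu et al. (2025) carry this out with a conditional Berry–Esseen inequality. They track a random tilting parameter throughout, treat the three signs of the cutoff separately, and compare several Gaussian integrals. The argument occupies their Appendices G and I, which contain twenty-five lemmas.

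Fan, Grama, and Liu (2015) obtain sharp unconditional tail expansions under Bernstein's condition, again by tilting and Berry–Esseen. A revised version of the paper of Niu et al. (Niu, Huang, et al., n.d.) proves a finite-sample bound for the Lugannani–Rice formula by building on the Berry–Esseen-type large-deviation estimates of Sakhanenko (1991). These results give rates, but under different hypotheses (Remark 2). For dependent variables, Liu, Liu, and Lu (2026) combine tilting with Stein identities, which they use to prove a Berry–Esseen bound under the tilted law.

### 1.3 Our contributions

We reprove the theorem of Niu et al. (2025) under its original hypotheses, with two simplifications.

1. We remove the quantitative normal approximation. An elementary two-sided inequality reduces the tilted expectation to $\mathbb E[Z^+]$, where $Z$ is the standardized tilted sum and $z^+\equiv\max(z,0)$. The central limit theorem (CLT) then evaluates $\mathbb E[Z^+]$. No smoothing inequality, characteristic function estimate, or solution of Stein's equation is needed.

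2. We remove the surrounding technical work. Taylor's theorem gives exact formulas for the quantities in the SPA, from which the required estimates follow for cutoffs of any sign. Conditioning is used once, so no conditional limit theorem or random change of measure appears.

**Paper outline.** Section 2 states the theorem and the unconditional result behind it. Section 3 states the lemma that replaces the Berry–Esseen inequality, and Section 4 is a discussion. Appendix A lists the textbook facts we use, and Appendices B–D contain the complete proof.

## 2 The conditional SPA

For each $n$, let $W_{1n},\dots,W_{nn}$ be independent with mean zero given a $\sigma$-algebra $\mathcal F_n$, and let $w_n$ be $\mathcal F_n$-measurable. The quantity to be approximated is

$$p_n\equiv\mathbb P\left[\frac1n\sum_{i=1}^nW_{in}\ge w_n\ \middle|\ \mathcal F_n\right].$$

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The notation $X_n=\Omega_{\mathbb P}(1)$ means that $\limsup_n\mathbb P[|X_n|<c]\to0$ as $c\downarrow0$.

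### 2.1 Accuracy of the approximation

Either of two tail conditions suffices.

**Assumption 1** (Sub-exponential summands). *For a constant $\beta>0$ and finite, nonnegative, $\mathcal F_n$-measurable $\theta_n=O_{\mathbb P}(1)$, almost surely $\mathbb P[|W_{in}|\ge t\mid\mathcal F_n]\le\theta_ne^{-\beta t}$ for all $i,n$ and $t>0$.*

**Assumption 2** (Bounded summands). *Almost surely $|W_{in}|\le\nu_{in}$ for all $i,n$, where the $\nu_{in}$ are finite, $\mathcal F_n$-measurable, and satisfy $\frac1n\sum_i\nu_{in}^4=O_{\mathbb P}(1)$.*

Let $K_n(s)\equiv\frac1n\sum_i\log\mathbb E[e^{sW_{in}}\mid\mathcal F_n]$. Given a solution $\hat s_n$ of the saddlepoint equation

$$K_n'(s)=w_n,\tag{1}$$

define

$$\lambda_n\equiv\hat s_n\sqrt{nK_n''(\hat s_n)},\qquad r_n\equiv\operatorname{sgn}(\hat s_n)\sqrt{2n\{\hat s_nw_n-K_n(\hat s_n)\}}.$$

Both radicands are nonnegative because $K_n$ is convex and $K_n(0)=0$. The Lugannani–Rice approximation is

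$$\hat p_n\equiv1-\Phi(r_n)+\phi(r_n)\left\{\frac1{\lambda_n}-\frac1{r_n}\right\},\tag{2}$$

where the term in braces is read as zero if $\hat s_n=0$.

**Theorem 1** (Niu, Ray Choudhury, and Katsevich, 2025). *Let Assumption 1 or Assumption 2 hold. Fix any $\varepsilon\in(0,\beta]$ in the first case and any $\varepsilon>0$ in the second. Suppose that*

$$\frac1n\sum_{i=1}^n\mathbb E[W_{in}^2\mid\mathcal F_n]=\Omega_{\mathbb P}(1)\qquad\text{and}\qquad w_n\xrightarrow{\mathbb P}0.\tag{3}$$

*Then, with probability tending to one, equation (1) has exactly one solution $\hat s_n\in[-\varepsilon/2,\varepsilon/2]$. Moreover,*

$$p_n=\hat p_n\,(1+o_{\mathbb P}(1)).$$

The definition of $\hat p_n$ on the exceptional event does not affect the conclusion.

**Remark 1** (Strength of the statement). The original proof takes $\varepsilon=\beta/8$ under Assumption 1 and $\varepsilon=1$ under Assumption 2. Both values are covered. Under Assumption 2, our proof uses only the weaker condition $\frac1n\sum_i\nu_{in}^3=O_{\mathbb P}(1)$.

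**Remark 2** (Bounds under Bernstein's condition). Theorem 2.5 of Fan et al. (2015) and Theorem 1 of Niu, Huang, et al. (n.d.) require the largest Bernstein scale of the summands, times $|w_n|/K_n''(0)$, to be small. Theorem 1 has no such restriction. For example, it applies when $w_n=n^{-1/8}$ and the summands are independent symmetric signs, one of which is multiplied by $n^{1/4}$. In this example the product diverges.

### 2.2 A uniform unconditional result

We deduce Theorem 1 from a statement about a single row $W_1,\dots,W_n$ of independent mean-zero variables and a constant cutoff $w$. Define $p,K,\lambda,r,\hat p$ as above, without conditioning. Let $\mathbb E_s$ denote expectation under the tilted law

$$d\mathbb P_s\equiv\exp\Big(s\sum_iW_i-nK(s)\Big)\,d\mathbb P.\tag{4}$$

Fix $\varepsilon>0$. Call the row *$M$-regular* if $K$ is finite on $(-\varepsilon,\varepsilon)$ and

$$K''(0)\ge\frac1M,\qquad\sup_{|s|\le\varepsilon/2}\ \frac1n\sum_{i=1}^n\mathbb E_s\big|W_i-\mathbb E_sW_i\big|^3\le M.\tag{5}$$

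**Proposition 1.** *For all $\varepsilon,M,\eta>0$ there is $\rho>0$ with the following property. For every $M$-regular row with $n\ge1/\rho$ and every $|w|\le\rho$, the equation $K'(s)=w$ has exactly one solution in $[-\varepsilon/2,\varepsilon/2]$, and*

$$\hat p>0,\qquad|p/\hat p-1|\le\eta.$$

Because $\rho$ does not depend on the row, the proposition can be applied to each realization of the conditional law.

## 3 A substitute for the Berry–Esseen inequality

### 3.1 The tilted expectation

When $\lambda$ stays bounded above, $p$ stays away from zero and the CLT suffices. The following lemma handles the case $\lambda\to\infty$.

**Lemma 1.** *For each $n$, let $Z_n=\sum_i\xi_{in}$ be a finite sum of independent mean-zero variables with $\mathbb EZ_n^2=1$, and put $\gamma_n\equiv\sum_i\mathbb E|\xi_{in}|^3$. If constants $\lambda_n$ satisfy $\lambda_n\to\infty$ and $\lambda_n\gamma_n\to0$, then*

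$$\mathbb E\big[\lambda_ne^{-\lambda_nZ_n}\mathbb 1(Z_n\ge0)\big]\to\frac1{\sqrt{2\pi}}.$$

**Remark 3** (Idea of the proof). The integrand is $G'(Z_n)$, where $G$ is the exponential distribution function with rate $\lambda_n$. A standard normal $Z$ satisfies $\mathbb E[G'(Z)]=\mathbb E[ZG(Z)]$. Although $G'$ is sharply peaked, $zG(z)$ is uniformly close to the fixed function $z^+$, to which the CLT applies. We therefore need only an approximate form of this integration by parts for $Z_n$. Inequality (10) provides it.

**Remark 4** (Role of the rate condition). The condition $\lambda_n\gamma_n\to0$ cannot be weakened to boundedness. For a standardized sum of an even number $n$ of symmetric signs and $\lambda_n=\sqrt n$, we have $\lambda_n\gamma_n=1$. The atom at zero alone then contributes $2/\sqrt{2\pi}+o(1)$.

### 3.2 Connection to existing results

The swapping identity in our proof is the exchangeable-pair identity of Stein (1986). Truncating increments and testing against a monotone function comes from the concentration-inequality approach to Stein's method (Ho and Chen, 1978; Shao and Su, 2006; Chen and Fang, 2015). There it bounds the probability of a short interval up to a constant, as one step toward a Berry–Esseen bound. Here we truncate at a level between $\gamma_n$ and $1/\lambda_n$. This makes the upper and lower bounds match, so the remaining steps become unnecessary. The quantity $\mathbb E[Z^+]$ is also the value at zero of the zero-bias density of Goldstein and Reinert (1997).

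## 4 Discussion

Vanishing relative error of the conditional SPA requires no rate in the CLT. The tail assumptions serve only to make the cumulant-generating function finite and to bound the tilted third moments in (5). Any other assumption with these two consequences gives the same conclusion.

Like the original theorem, our argument gives no rate for the relative error. For rates under Bernstein's condition, see Niu, Huang, et al. (n.d.). It would be interesting to know whether swapping two labels gives a similarly short proof for permutation tests.

## References

Billingsley, P. (1995). *Probability and Measure*. 3rd ed. Wiley.

Chen, L. H. Y. and X. Fang (2015). "On the error bound in a combinatorial central limit theorem". In: *Bernoulli* 21.1, pp. 335–359.

Cramér, H. (1938). "Sur un nouveau théorème-limite de la théorie des probabilités". In: *Actualités Scientifiques et Industrielles* 736, pp. 5–23.

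Daniels, H. E. (1954). "Saddlepoint approximations in statistics". In: *Annals of Mathematical Statistics* 25.4, pp. 631–650.

Fan, X., I. Grama, and Q. Liu (2015). "Sharp large deviation results for sums of independent random variables". In: *Science China Mathematics* 58. arXiv: 1206.2592.

Goldstein, L. and G. Reinert (1997). "Stein's method and the zero bias transformation with application to simple random sampling". In: *Annals of Applied Probability* 7.4, pp. 935–952.

Ho, S.-T. and L. H. Y. Chen (1978). "An $L_p$ bound for the remainder in a combinatorial central limit theorem". In: *Annals of Probability* 6.2, pp. 231–249.

Kallenberg, O. (2002). *Foundations of Modern Probability*. 2nd ed. Springer.

Liu, H.-L., S.-H. Liu, and D. Lu (2026). "Refined Cramér-type moderate deviations by Stein's method under dependence". arXiv: 2610.29078.

Lugannani, R. and S. Rice (1980). "Saddle point approximation for the distribution of the sum of independent random variables". In: *Advances in Applied Probability* 12.2, pp. 475–490.

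Niu, Z., Z. Huang, J. Ray Choudhury, and E. Katsevich (n.d.). "Saddlepoint approximations for plug-in resampling". Revised version of arXiv: 2407.08911, as available in January 2027.

Niu, Z., J. Ray Choudhury, and E. Katsevich (2025). "The conditional saddlepoint approximation for fast and accurate large-scale hypothesis testing". arXiv: 2407.08911, version dated June 13, 2025.

Robinson, J. (1982). "Saddlepoint approximations for permutation tests and confidence intervals". In: *Journal of the Royal Statistical Society, Series B* 44.1, pp. 91–101.

Sakhanenko, A. I. (1991). "Estimates of Berry–Esseen type for the probabilities of large deviations". In: *Siberian Mathematical Journal* 32.4, pp. 647–656.

Shao, Q.-M. and Z.-G. Su (2006). "The Berry–Esseen bound for character ratios". In: *Proceedings of the American Mathematical Society* 134, pp. 2153–2159.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

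# Appendix

## A Probability theory preliminaries

Besides the elementary relation $1-\Phi(r)\sim\phi(r)/r$ as $r\to\infty$, we use three textbook facts.

**Lyapunov's CLT** (Billingsley, 1995, Theorem 27.3). If $Z_n$ and $\gamma_n$ are defined as in Lemma 1 and $\gamma_n\to0$, then $Z_n$ converges in distribution to $N(0,1)$. Hence $\mathbb P[Z_n\ge x_n]\to1-\Phi(\ell)$ whenever $x_n\to\ell\in[-\infty,\infty)$. Since $\mathbb EZ_n^2=1$, the $Z_n$ are uniformly integrable, so also $\mathbb E[Z_n^+]\to1/\sqrt{2\pi}$.

**Exponential tilting.** If $K$ is finite on $(-\varepsilon,\varepsilon)$, it is smooth there. Under the law (4) the $W_i$ remain independent. The derivatives $K'(s)$, $K''(s)$, and $K'''(s)$ are the averages of their means, variances, and third central moments under that law.

**Conditional laws** (Kallenberg, 2002, Theorems 6.3 and 6.4). A random vector has a regular conditional law given $\mathcal F_n$. Conditional expectations of nonnegative or integrable functions of the vector and of $\mathcal F_n$-measurable variables are integrals against this law, with the latter variables held fixed. If the coordinates are conditionally independent, this law is almost surely a product.

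## B Proof of Theorem 1

We apply Proposition 1 to the conditional law of $(W_{1n},\dots,W_{nn})$. In the next paragraph, $\mathbb P$, $\mathbb E$, and $\mathbb E_s$ refer to one realization of that law outside a null set, and $|s|\le\varepsilon/2$.

Under either assumption, $K_n$ is finite on $(-\varepsilon,\varepsilon)$. Under Assumption 2, $\mathbb E_s|W_{in}|^3\le\nu_{in}^3\le1+\nu_{in}^4$. Under Assumption 1, Jensen's inequality gives $\mathbb Ee^{sW_{in}}\ge1$, so

$$\mathbb E_s|W_{in}|^3\le\mathbb E\big[|W_{in}|^3e^{\beta|W_{in}|/2}\big]=\int_0^\infty\big(t^3e^{\beta t/2}\big)'\,\mathbb P[|W_{in}|\ge t]\,dt\le\frac{96\,\theta_n}{\beta^3}.$$

Centering multiplies a third absolute moment by at most $8$. Thus in both cases the supremum in (5) is bounded by an $\mathcal F_n$-measurable variable $B_n$, namely $\frac8n\sum_i\nu_{in}^3$ or $768\,\theta_n/\beta^3$.

Return to the original probability space, where $B_n=O_{\mathbb P}(1)$, and fix $\eta>0$. By (3), we can choose $M$ so that

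$$\liminf_{n\to\infty}\mathbb P\big[B_n\le M,\ K_n''(0)\ge1/M\big]\ge1-\eta.$$

On this event the conditional law is $M$-regular. Take $\rho$ from Proposition 1, and note that $\mathbb P[|w_n|\le\rho]\to1$. With probability at least $1-\eta-o(1)$, the saddlepoint therefore exists uniquely in $[-\varepsilon/2,\varepsilon/2]$ and $|p_n/\hat p_n-1|\le\eta$. Since $\eta$ is arbitrary, the theorem follows. □

## C Proof of Proposition 1

If the proposition failed, there would be a sequence of $M$-regular counterexamples with $n\to\infty$ and $w\to0$. It therefore suffices to take any sequence of $M$-regular rows with $n\to\infty$ and $w\to0$ and to show two things: the saddlepoint eventually exists uniquely, and along some subsequence $\hat p>0$ and $p/\hat p\to1$. We suppress the index of the sequence.

### C.1 Solving the saddlepoint equation

By (5), $|K'''|\le M$ on $[-\varepsilon/2,\varepsilon/2]$. Hence

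$$\sigma(t)^2\equiv K''(t)\ge\frac1{2M}\qquad\text{for }|t|\le s_0\equiv\min\Big(\frac\varepsilon2,\frac1{2M^2}\Big).$$

Also $K'(0)=0$, and $K'$ is nondecreasing on $(-\varepsilon,\varepsilon)$. Once $|w|<s_0/(2M)$, the equation $K'(s)=w$ thus has exactly one solution $s$ in $[-\varepsilon/2,\varepsilon/2]$, and $|s|\le2M|w|\to0$.

The mean value theorem and Taylor's theorem at $s$ give points $u,v$ between $0$ and $s$ such that

$$w=s\,\sigma(u)^2,\qquad0=K(0)=K(s)-sw+\tfrac12s^2\sigma(v)^2.$$

Writing $x\equiv\sqrt n\,w/\sigma(0)$ for the standardized cutoff, we obtain the exact formulas

$$\lambda=s\sqrt n\,\sigma(s),\qquad r=s\sqrt n\,\sigma(v),\qquad x=s\sqrt n\,\frac{\sigma(u)^2}{\sigma(0)}.\tag{6}$$

On $[-s_0,s_0]$ we have $|\sigma(t)^2/\sigma(0)^2-1|\le M^2|t|$ and $|(1/\sigma)'|=|K'''|/(2\sigma^3)\le L\equiv M(2M)^{3/2}$. Since $s\to0$ and $|s-v|\le|s|$, the formulas (6) give

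$$r=\lambda(1+o(1)),\qquad x=\lambda(1+o(1)),\qquad\left|\frac1\lambda-\frac1r\right|\le\frac L{\sqrt n}.\tag{7}$$

These statements also hold when $s=0$, by the convention in (2). Now pass to a subsequence along which $\lambda\to\ell\in[-\infty,\infty]$. By (7), $r\to\ell$ and $x\to\ell$ as well.

### C.2 The case $-\infty\le\ell<\infty$

Under $\mathbb P$, the third absolute moments of the variables $W_i/(\sqrt n\,\sigma(0))$ sum to at most $M^{5/2}/\sqrt n$. The CLT gives $p\to1-\Phi(\ell)>0$. By (2) and (7), $\hat p$ has the same limit.

### C.3 The case $\ell=\infty$

Under $\mathbb P_s$, the variable

$$Z\equiv\frac{\sum_iW_i-nw}{\sqrt n\,\sigma(s)}=\sum_i\frac{W_i-\mathbb E_sW_i}{\sqrt n\,\sigma(s)}$$

is a sum of independent mean-zero terms and has variance one. By (5), the sum $\gamma$ of their third absolute moments is at most $M/(\sqrt n\,\sigma(s)^3)$, so $\lambda\gamma\le2M^2s\to0$.

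We have $s\sum_iW_i-nK(s)=r^2/2+\lambda Z$. The change of measure (4) and Lemma 1 therefore yield

$$p=e^{-r^2/2}\,\mathbb E_s\big[e^{-\lambda Z}\mathbb 1(Z\ge0)\big]=\frac{\phi(r)}\lambda(1+o(1)).$$

On the other hand, $r\to\infty$ and $r/\lambda\to1$, so

$$\hat p=\frac{\phi(r)}\lambda+\left\{1-\Phi(r)-\frac{\phi(r)}r\right\}=\frac{\phi(r)}\lambda(1+o(1)).$$

In both cases $\hat p>0$ eventually and $p/\hat p\to1$. □

## D Proof of Lemma 1

Drop the index $n$. Let

$$g(z)\equiv\lambda e^{-\lambda z}\mathbb 1(z\ge0),\qquad G(z)\equiv\int_{-\infty}^zg(t)\,dt=(1-e^{-\lambda z})^+.$$

We must show that $\mathbb E[g(Z)]\to1/\sqrt{2\pi}$. Put $\delta\equiv\sqrt{\gamma/\lambda}$, so that $\delta$, $\lambda\delta$, and $\gamma/\delta$ all tend to zero. Let $(\xi_i')$ be an independent copy of $(\xi_i)$, with sum $Z'$, and define

$$\Delta_i\equiv\xi_i-\xi_i',\qquad D_i\equiv\Delta_i\mathbb 1(|\Delta_i|\le\delta),\qquad Y\equiv\sum_iD_i,\qquad V\equiv\frac12\sum_iD_i^2.$$

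**Moments of $Y$ and $V$.** The variables $\Delta_i-D_i$ are independent and symmetric, so

$$\tau\equiv\mathbb E(Z-Z'-Y)^2=\sum_i\mathbb E\big[\Delta_i^2\mathbb 1(|\Delta_i|>\delta)\big]\le\frac{8\gamma}\delta\to0.\tag{8}$$

Since $\sum_i\mathbb E\Delta_i^2=2$, we also have

$$\mathbb EV=1-\frac\tau2\to1,\qquad\operatorname{Var}V\le\frac14\sum_i\mathbb ED_i^4\le\delta^2.\tag{9}$$

**Swapping one summand.** Exchanging $\xi_i$ and $\xi_i'$ preserves the joint law. It changes $D_i$ to $-D_i$ and, when $D_i\ne0$, changes $Z$ to $Z-D_i$. Thus $\mathbb E[D_iG(Z+a)]=-\mathbb E[D_iG(Z+a-D_i)]$ for every constant $a$. Averaging the two sides and summing over $i$ gives

$$\begin{aligned}\mathbb E[YG(Z+a)]&=\frac12\sum_i\mathbb E\big[D_i\{G(Z+a)-G(Z+a-D_i)\}\big]\\&=\frac12\sum_i\mathbb E\left[D_i^2\int_0^1g(Z+a-uD_i)\,du\right].\end{aligned}$$

The function $e^{\lambda z}g(z)$ is nondecreasing. For $0\le t\le2\delta$, it follows that

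$$g(z-t)\le e^{2\lambda\delta}g(z)\qquad\text{and}\qquad g(z+t)\ge e^{-2\lambda\delta}g(z).$$

Since $|uD_i|\le\delta$, the choices $a=-\delta$ and $a=\delta$ give

$$e^{-2\lambda\delta}\,\mathbb E[YG(Z-\delta)]\ \le\ \mathbb E[Vg(Z)]\ \le\ e^{2\lambda\delta}\,\mathbb E[YG(Z+\delta)].\tag{10}$$

**Passing to the limit.** Let $a=\pm\delta$. We have $0\le G\le1$ and $|yG(y)-y^+|=y^+e^{-\lambda y}\le1/\lambda$ for all $y$. Taking $y=z+a$ shows that $|zG(z+a)-z^+|\le2\delta+1/\lambda$. Moreover, $\mathbb E[Z'G(Z+a)]=0$ by independence. Together with (8), these facts give

$$\big|\mathbb E[YG(Z+a)]-\mathbb E[Z^+]\big|\le\sqrt\tau+2\delta+\frac1\lambda\to0.$$

Since $\gamma\to0$, the CLT gives $\mathbb E[Z^+]\to1/\sqrt{2\pi}$. Both outer terms of (10) thus tend to $1/\sqrt{2\pi}$, and so does $\mathbb E[Vg(Z)]$.

Finally, $0\le g\le\lambda$, so (9) gives

$$\big|\mathbb E[Vg(Z)]-\mathbb E[V]\,\mathbb E[g(Z)]\big|\le\lambda\sqrt{\operatorname{Var}V}\le\lambda\delta\to0.$$

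As $\mathbb EV\to1$, we conclude that $\mathbb E[g(Z)]\to1/\sqrt{2\pi}$. □
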